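# The Price of K-Means Cells: Exact Rates for Federated Routing to Models Not Yet Seen

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster-based language model router divides the query embeddings into cells and sends each cell to its best model. In the federated K-means router of Askin et al., the cells are drawn once, without evaluations. They are then reused for every cost preference and for every model that joins later. We determine what this choice of cells costs. With $K$ cells in dimension $d$, the known bound on the lost utility has order $K^{-1/d}$. We prove that for smooth utilities the worst-case loss has order exactly $K^{-(d+2)/(d(d+1))}$, with universal constants. Two clients and two linear models attain it. More generally, K-means stops benefiting from smoothness at Hölder order $1+1/(d+1)$. We also find the loss of the best cells that can be drawn without seeing the models, up to universal constants, jointly in $K$, $d$ and the number of linear models. By this benchmark, K-means is polynomially suboptimal in every dimension. A federation can attain the benchmark by uploading only centroids and masses, as it does for K-means.

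## 1 Introduction

A language model router chooses a model for each query so as to balance accuracy against cost. Model pools change often, so it helps to separate the description of queries from the evaluation of models. Cluster-based routers do this. They fix cells in the embedding space and store an average accuracy and cost for each cell and model.

Askin et al. [1] build such a router in a federation. Clients run K-means on their embeddings, and a server runs weighted K-means on their centroids. When a new model arrives, it is evaluated on the existing cells [1, Section 6.3]. The same cells must therefore serve utilities that were unknown when they were drawn.

Even with unlimited evaluations, the router loses utility in any cell whose queries prefer different models. In [1, Section 5.2], this loss is bounded by a multiple of the mean distance to the nearest center, which has order $K^{-1/d}$ in the worst case. The bound suggests that K-means optimizes the right quantity. However, it charges every cell, while only cells that cross a decision boundary lose anything. We ask: *how much do K-means cells actually lose, and how much of that loss is forced by not knowing the models?*

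The answer depends on how much query mass can sit near a decision boundary without attracting more centers. A thin layer around the boundary contributes little squared distance, so K-means can prefer to merge its two sides. We show that such a layer is the worst case and compute its critical thickness.

**Contributions.** Sections 2–4 give the related work, the formulation and the constructions. Put $s_*=1+1/(d+1)$.

- In Section 5.1, **we determine the worst-case loss of the federated K-means router.** It is $\Theta(K^{-s_*/d})$ for linear, convex or smooth utilities. The constants do not depend on the dimension or on the numbers of clients and models.
- In the same section, **we show that K-means saturates at smoothness $s_*$.** For Hölder order $s\ne s_*$, the loss has order $K^{-\min(s,s_*)/d}$. For smooth utilities and a bounded query density, it improves to order $K^{-2/d}$.
- In Section 5.2, **we determine the best possible loss for every number of cells, dimension and number of linear models**, and we attain it in a federation.

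All proofs are in the Appendix.

## 2 Related Work

**Cluster-based routing.** Jitkrittum et al. [2] route to unseen models through per-cluster errors. Their cells come from K-means or from a softmax map fitted to training models. Their excess-risk bound, like that of [1], is first order in the variation within a cell. Two-stage clustering has long been known to approximate the clustering objective within a constant factor [3]. That guarantee does not determine the routing loss.

**Quantization.** Optimal K-means centers integrate functions with Lipschitz gradient with error $O(K^{-2/d})$; see [4, 5]. This does not cover routing, because a maximum of smooth utilities has kinks. The closest result we know is that of Lemaire, Montes and Pagès [5]. They obtain order $K^{-2}$ for convex Lipschitz functions when $d=1$ and the density is regular. We extend this rate to every dimension under a density bound, and we find the exact rate with no assumption on the distribution. Lemma A.1 is a distribution-free form of the micro–macro inequalities of Graf, Luschgy and Pagès [6].

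**Optimal coarsening.** The exponent $2/d$ is classical for one known convex objective, as in polytope approximation [7] and channel degrading [8]. A dimension-free rate $1/\sqrt{\log K}$ is known for preserving a covariance matrix [9]. Our benchmark concerns all pools at once and is uniform in the dimension and pool size. Its proof uses the energy increment of Frieze and Kannan [10], Macbeath regions [11] and entropic optimal transport [12]. Lemma A.8 is a functional analogue of the covering bound of Arya, da Fonseca and Mount [13].

## 3 Problem Formulation

Query embeddings lie in the closed unit ball $B\subset\mathbb R^d$. Client $i$ has query distribution $P_i$ and weight $\alpha_i$. A test query is $X\sim P=\sum_i\alpha_iP_i$. The $P_i$ are arbitrary and may be empirical distributions.

A *pool* is a finite family of utilities
$$U_m(x)=\mathrm{acc}(x,m)-\lambda\,\mathrm{cost}(x,m).$$
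Changing $\lambda$ or adding a model changes the pool. A *cell map* assigns to $X$ a label $Z$, possibly at random.

**Definition 3.1 (Suboptimality of cells).**
$$\mathrm{Subopt}(Z;U)=\mathbb E\max_mU_m(X)-\mathbb E\max_m\mathbb E[U_m(X)\mid Z].$$

This is the quantization term in the regret decomposition of [1]. It is the loss that remains when all cell averages are known exactly. We consider three classes of pools, each consisting of functions on $\mathbb R^d$.

- $\mathcal A_M$, for $M\ge2$: at most $M$ affine functions with slopes of norm at most $1$. These are linear heads on a fixed representation.
- $\mathcal C$: any number of convex $1$-Lipschitz functions.
- $\mathcal H_s$, for $1<s\le2$: any number of functions with $\|\nabla U_m\|\le1$ and $\|\nabla U_m(x)-\nabla U_m(y)\|\le\|x-y\|^{s-1}$.

Subopt scales linearly with the utilities. It is unchanged when one function, such as a shared query difficulty, is added to all of them. Adding $\|x\|^2/2$ turns a pool in $\mathcal H_2$ into twice a pool in $\mathcal C$ on $B$. Upper bounds for $\mathcal C$ therefore also hold for $\mathcal H_2$, up to a factor of two.

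For convex $f$, define the Jensen gap
$$J_f(Z)=\mathbb Ef(X)-\mathbb Ef(\mathbb E[X\mid Z]).$$
For $U\in\mathcal C$ and $f=\max_mU_m$, Jensen's inequality gives
$$\mathrm{Subopt}(Z;U)\le J_f(Z),\tag{1}$$
with equality for affine pools.

The letters $c$ and $C$ denote positive universal constants that may change between lines. Subscripts such as $C_d$ indicate dependence on a parameter.

## 4 Federated Cell Constructions

Both constructions have a client budget $K_{\rm local}$ and a server budget $K_{\rm global}$. We write $K=\min(K_{\rm local},K_{\rm global})$ and assume $K\ge2$.

### 4.1 Federated K-Means Cells

This is the clustering stage of Algorithm 2 in [1], with each K-means problem solved exactly.

1. Each client computes an optimal set of $K_{\rm local}$ centers and uploads the centers with their masses.
2. The server computes an optimal set of $K_{\rm global}$ centers for the weighted uploads.
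3. Each query is assigned to its nearest global center.

If an input has no more atoms than the budget, its atoms are the centers.

### 4.2 Federated Gated Cells

Given a distribution $\nu$ on $B$ and a radius $R\ge d$, let $Q$ be uniform on the centered ball of radius $R$. The entropic transport plan between $\nu$ and $Q$ has density
$$w(x,\theta)=\exp\big(\langle\theta,x\rangle-\phi(x)-\psi(\theta)\big)$$
with respect to $\nu\otimes Q$. We replace $Q$ by the discrete measure $\sum_kq_k\delta_{\theta_k}$ of Lemma A.9 and set
$$\Pr(Z=k\mid X=x)=\frac{q_kw(x,\theta_k)}{\sum_jq_jw(x,\theta_j)}.\tag{2}$$
The factor $e^{-\phi(x)}$ cancels, so this gate is a softmax of affine scores. When $\log K$ is at most of order $d$, we also use a greedy partition. It starts from one cell and repeatedly splits the cells by the optimal router of a pool that they serve badly.

In a federation, each client builds such a cell map and uploads its cell centroids and masses. The server builds a cell map for the weighted centroids. A query passes through its client's map, and the resulting centroid passes through the server's map.

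**Comparison of the constructions.** Neither uses model evaluations, and their uploads have the same form and size. K-means minimizes the squared distance to a center. The second construction controls Jensen gaps directly.

## 5 Theoretical Results

### 5.1 Federated K-Means Cells

Let $\mathfrak K(\mathcal U)$ be the supremum of $\mathrm{Subopt}(Z;U)$ over all federations and all $U\in\mathcal U$, where $Z$ is produced as in Section 4.1.

**Theorem 5.1 (Exact rate).** For all $d\ge1$, all $K,M\ge2$ and each $\mathcal U\in\{\mathcal A_M,\mathcal H_2,\mathcal C\}$,
$$\tfrac1{80}\,K^{-\frac{d+2}{d(d+1)}}\ \le\ \mathfrak K(\mathcal U)\ \le\ C\,K^{-\frac{d+2}{d(d+1)}}.$$
The lower bound holds with two clients and the two utilities $\pm x_1$.

The rate is $K^{-3/2}$ on the line and $K^{-2/3}$ in the plane. The proof gives the same rate for centralized K-means, so federation does not change the exponent.

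**Theorem 5.2 (Saturation).** For $1<s\le2$ with $s\ne s_*$,
$$c_{d,s}\,K^{-\min(s,s_*)/d}\le\mathfrak K(\mathcal H_s)\le C_{d,s}\,K^{-\min(s,s_*)/d}.$$
For $s=s_*$, the same bounds hold with an extra factor $(\log2K)^{1/(d+1)}$ on the right.

The hard distributions depend on $K$ and concentrate near a decision boundary. The next result shows that some concentration is necessary.

**Theorem 5.3 (Bounded density).** Suppose $P$ has density at most $\Lambda$ with respect to the uniform distribution on $B$. Then the cells of Section 4.1 satisfy
$$\sup_{U\in\mathcal C}\mathrm{Subopt}(Z;U)\le C_d\,\Lambda^{d/(d+2)}K^{-2/d}.$$

### 5.2 The Best Cells Drawn Without the Models

Define
$$\Phi(K,M,d)=K^{-2/d}\sqrt{\min\Big\{1,\ \frac{\log M}{\min(d,\log2K)}\Big\}}.$$

**Theorem 5.4 (Benchmark).** Let $d\ge1$ and $K,M\ge2$.

(a) With the infimum taken over cell maps with at most $K$ labels,
$$c\,\Phi(K,M,d)\le\sup_P\ \inf_Z\ \sup_{U\in\mathcal A_M}\mathrm{Subopt}(Z;U)\le C\,\Phi(K,M,d).$$

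(b) For every federation, the scheme of Section 4.2 attains the upper bound in (a). With softmax gates at both stages, it attains $CK^{-2/d}$ on $\mathcal C$ and $C_dK^{-s/d}$ on every $\mathcal H_s$ simultaneously.

To guarantee a small loss $\varepsilon$ on smooth pools, K-means needs at least $(c/\varepsilon)^{d-1}$ cells, while $(C/\varepsilon)^{d/2}$ cells suffice. There is also a separation when the dimension is large. For $K\le2^d$, K-means can lose a constant with two linear models, while the best cells lose $\Theta(1/\sqrt{\log K})$.

## 6 Conclusion

In the worst case, the federated K-means router can exploit only $1/(d+1)$ of a derivative beyond Lipschitz continuity. This limit comes from the clustering objective. Other cells, also built in a federation and without evaluations, exploit a full second derivative.

These are worst-case statements about the quantization term, and they do not predict benchmark accuracy at small $K$. The universal constant for the softmax gate is very large, and we make no claim about the time needed to construct it. We have not determined whether the logarithm at $s=s_*$ is necessary.

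## Appendix A: Theory

**Notation.** Write $B(y,r)$ for a ball, $B_r=B(0,r)$, and $|A|$ for volume. Put
$$\Delta f(y;v)=f(y+v)+f(y-v)-2f(y).$$
A *tangent* of a convex function is a supporting affine function. By volume comparison, a $k$-dimensional ball of radius $r$ contains at least $(r/\sigma)^k$ points at mutual distance at least $\sigma$.

### A.1 Theoretical Results for Federated K-Means Cells

**Setup.** Let $\mu(x)$ be the nearest global center and $\delta(x)=\|x-\mu(x)\|$. Put
$$\gamma=K^{-1-2/d},\qquad h_0=\gamma^{1/(d+1)}=K^{-s_*/d},\qquad h_1=\gamma^{1/(d+2)}=K^{-1/d}.$$
An optimal $k$-means solution with positive cost has $k$ distinct centers, each the centroid of its cell [4, Theorem 4.1]. Hence all centers lie in $B$, and $\delta\le2$ on $B$.

#### A.1.1 Mass far from the centers

**Lemma A.1 (Gain from one more center).** Let $\Gamma$ be an optimal $k$-means solution for a distribution $\nu$ on $B$. For every $y\in\mathbb R^d$,
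$$\int\big(\mathrm{dist}(x,\Gamma)^2-\|x-y\|^2\big)_+\,d\nu(x)\le128\,k^{-1-2/d}.$$

*Proof.* The claim is trivial if $k=1$ or the cost is zero. Otherwise, the number $n$ of cells of mass at most $2/k$ exceeds $k/2$, so $n\ge2$. Let $\sigma$ be the smallest distance between two of their centers. Then $n(\sigma/2)^d\le2^d$, so $\sigma\le8k^{-1/d}$.

Delete one of these two centers and move its cell to the other. The deleted center is a centroid, so the cost rises by at most $(2/k)\sigma^2\le128k^{-1-2/d}$. Now add $y$. The deletion did not decrease any distance to the centers, so the cost falls by at least the integral in the statement. By optimality, the fall cannot exceed the rise. ∎

**Lemma A.2 (Small balls).** For all $y\in\mathbb R^d$ and $h>0$,
$$\Pr\big(\|X-y\|\le h/8,\ \delta(X)>h\big)\le C\gamma/h^2.$$

*Proof.* Draw a client and then its query $X$. Let $L$ be the local center of $X$. The server's input is the law of $L$. We split the event in two.

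If $\|X-L\|>h/4$, then $\|X-L\|^2-\|X-y\|^2\ge3h^2/64$. Lemma A.1, applied at each client and averaged, bounds the probability of this part by $C\gamma/h^2$.

Otherwise $\delta(L)>3h/4$ and $\|L-y\|\le3h/8$, so $\delta(L)^2-\|L-y\|^2\ge27h^2/64$. Lemma A.1 at the server bounds this part in the same way. ∎

#### A.1.2 A decomposition by scale

Let $f=\max_mU_m$. Consider the router that uses, in the cell with center $\mu$, a model $m(\mu)$ that is optimal at $\mu$. Its loss at $x$ is
$$\mathrm{loss}(x)=f(x)-U_{m(\mu(x))}(x)\le2\delta(x).\tag{3}$$
The best router on the same cells does at least as well, so $\mathrm{Subopt}\le\mathbb E\,\mathrm{loss}(X)$.

For $h\in\{1,\frac12,\frac14,\dots\}$, define
$$S_h=\{h<\delta\le2h\},\qquad \pi_h=P(S_h),\qquad E_h=\int_{S_h}\mathrm{loss}\,dP,$$
$$\rho_h(y)=\frac{P(S_h\cap B(y,h/8))}{|B_{h/8}|}.$$
The function $\rho_h$ is supported in $B_2$ and has integral $\pi_h$. By Lemma A.2,
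$$|B|\,\|\rho_h\|_\infty\le C^d\gamma h^{-d-2}.\tag{4}$$
Call a function $\omega\ge0$ a *majorant at scale $h$* if $\mathrm{loss}(x)\le\omega(y)$ whenever $x\in S_h$ and $\|x-y\|\le h/8$. Fubini's theorem then gives
$$E_h\le\int\omega\,\rho_h.\tag{5}$$
For such $x$ and $y$, and $\mu=\mu(x)$, the points $x$, $\mu$ and $2\mu-x$ all lie in $B(y,5h)$.

**Proposition A.3 (Convex pools).** If $U\in\mathcal C$, then $E_h\le C^dh^2|B|\,\|\rho_h\|_\infty$.

*Proof.* Convexity of $U_{m(\mu)}$ gives $U_{m(\mu)}(x)\ge2f(\mu)-f(2\mu-x)$. Hence $\mathrm{loss}(x)\le\Delta f(\mu;x-\mu)$.

Let $A(y)$ be the average of $f-f(y)$ over $B(y,10h)$. Let $\tilde f\ge0$ be $f$ minus a tangent at $y$. For $z\in B(y,5h)$, the value $\tilde f(z)$ is at most the average of $\tilde f$ over $B(z,5h)$, which is at most $2^dA(y)$. Since $\Delta f=\Delta\tilde f$, the function $2^{d+1}A$ is a majorant.

Next, $A(y)$ is the average of $\frac12\Delta f(y;v)$ over $v\in B_{10h}$. Along a line parallel to $v$, the integral of $\Delta f(\cdot;v)\ge0$ equals $\|v\|^2$ times the total increase in the slope of $f$. It is therefore at most $2\|v\|^2$. The lines that meet $B_2$ have cross-section at most $d2^d|B|$. Thus $\int_{B_2}A\le C^dh^2|B|$, and (5) gives the claim. ∎

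**Proposition A.4 (Hölder pools).** If $U\in\mathcal H_s$, then $E_h\le C_d\,h^s\|\rho_h\|_\infty^{s-1}\pi_h^{2-s}$.

*Proof.* *Step 1: a majorant.* Each $U_m$ differs at $z$ from its linearization at $y$ by at most $\|z-y\|^s$. Applying this at $\mu$ gives
$$\mathrm{loss}(x)\le\Delta f(\mu;x-\mu)+2(2h)^s.$$
Let $f_y$ be the maximum of the linearizations at $y$. It is convex, and $|f(z)-f_y(z)|\le\|z-y\|^s$.

Put $t=5\sqrt d\,h$. The ball $B(y,5h)$ lies in the convex hull of the points $y\pm te_i$. On that hull, $f_y$ minus a tangent at $y$ lies between $0$ and $\max_i\Delta f_y(y;te_i)$. Passing from $f$ to $f_y$ and back shows that
$$\omega(y)=2\sum_{i=1}^d\big(\Delta f(y;te_i)\big)_++C_dh^s$$
is a majorant.

*Step 2: sums along a line.* Fix a unit vector $e$ and let $\varphi(\tau)=f(y+\tau e)$. At a point $\sigma$ where $\varphi$ is differentiable, an optimal model touches $\varphi$ from below and so has the same derivative. Thus
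$$\varphi(\tau)\ge\varphi(\sigma)+\varphi'(\sigma)(\tau-\sigma)-|\tau-\sigma|^s.$$
Adding this to the inequality with $\sigma$ and $\tau$ exchanged gives $\varphi'(\sigma)-\varphi'(\tau)\le2(\tau-\sigma)^{s-1}$ at differentiability points $\sigma<\tau$.

Let $a_j\in[-1,1]$ be the average of $\varphi'$ over $[jt,(j+1)t]$. Then
$$a_j-a_k\le2((k-j)t)^{s-1}\quad(k\ge j),\qquad \Delta f(y+jte;te)=t(a_j-a_{j-1}).$$
Take $n\ge1$ indices $j_1<\dots<j_n$ with $y+j_ite\in B_2$. The gaps $g_i=(j_{i+1}-j_i)t$ sum to at most $4$. By concavity,
$$\sum_{i=1}^n(a_{j_i}-a_{j_i-1})=a_{j_n}-a_{j_1-1}+\sum_{i<n}(a_{j_i}-a_{j_{i+1}-1})\le2+2\sum_{i<n}g_i^{s-1}\le10\,n^{2-s}.$$

*Step 3: integration.* Let $A\subset B_2$ be measurable. For $y$ in the slab $0\le\langle y,e\rangle<t$, let $n(y)$ count the points $y+jte\in A$ at which $\Delta f(\cdot;te)>0$. Then $\int n\le|A|$ and $|\{n>0\}|\le C_dt$. Step 2 and Hölder's inequality give
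$$\int_A(\Delta f(\cdot;te))_+\le10t\int_{n>0}n^{2-s}\le C_dt^s|A|^{2-s}.$$
Hence $\int_A\omega\le C_dh^s|A|^{2-s}$. Apply this to the level sets of $\rho_h$ and use Hölder's inequality again:
$$\int\omega\rho_h\le C_dh^s\int_0^{\|\rho_h\|_\infty}|\{\rho_h>\tau\}|^{2-s}\,d\tau\le C_dh^s\|\rho_h\|_\infty^{s-1}\pi_h^{2-s}.\qquad∎$$

#### A.1.3 Distributions that force bad cells

A *site* has a location $z_j$, a radius $r_j$, a mass $p_j$ and an offset $0\le t_j\le r_j/2$. Its mass is divided equally between the points $z_j\pm t_je_1$.

**Lemma A.5 (Forced merges).** Let $P$ consist of $K$ sites whose open balls $B(z_j,r_j)$ are disjoint. Put $\kappa=\max_jp_jt_j^2$, and suppose $p_jr_j^2>8\kappa$ for every $j$. Then $\{z_j\}$ is the unique optimal $K$-means solution. Moreover, there is a two-client federation with mixture $P$ whose final cells are the sites.

*Proof.* Under the proposed solution, site $j$ costs $p_jt_j^2$. Consider any set of at most $K$ centers, and count the centers in each open ball.

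- A site with no center costs at least $p_jr_j^2/4>p_jt_j^2+\kappa$.
- A site with one center $\mu$ costs $p_jt_j^2+p_j\|\mu-z_j\|^2$ if both atoms use $\mu$. Otherwise it costs at least $p_jr_j^2/8>p_jt_j^2$.
- A site with two or more centers costs at least $0\ge p_jt_j^2-\kappa$.

There are at least as many sites of the first kind as of the third. So an optimum has exactly one center in each ball, located at $z_j$. Each atom is strictly closest to its own $z_j$.

If $K_{\rm local}\le K_{\rm global}$, give both clients the distribution $P$. They upload $\{z_j\}$, which the server keeps. Otherwise, give one client mass $p_j$ at each $z_j+t_je_1$ and the other mass $p_j$ at each $z_j-t_je_1$, with equal client weights. Both upload their distributions exactly, and the server clusters $P$. ∎

#### A.1.4 Proofs of the theorems

**Proof of Theorem 5.1.** By (4) and Proposition A.3, there is a universal $C_0$ such that $E_h\le C_0^d\gamma h^{-d}$ for $U\in\mathcal C$. By (3), queries with $\delta\le2C_0h_0$ contribute at most $4C_0h_0$. The remaining queries contribute at most
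$$\sum_{h>C_0h_0}C_0^d\gamma h^{-d}\le2\gamma h_0^{-d}=2h_0.$$
This proves the upper bound for all three classes.

For the lower bound, put $n=\lceil h_0^{-(d-1)}/2\rceil$. Since $1\le h_0^{-(d-1)}\le K$, we have $n\le h_0^{-(d-1)}$ and $n<K$. We use two kinds of sites.

- *Boundary sites.* Place $n$ sites in $B_{1/4}\cap\{x_1=0\}$ at mutual distance at least $h_0/4$. For $d=1$, this is one site at the origin. Each has radius $h_0/8$, offset $h_0/40$ and mass $1/(2n)\in[h_0^{d-1}/2,\ h_0^{d-1}]$.
- *Background sites.* Place $K-n$ sites in $B(-\frac34e_1,\frac14)$ at mutual distance at least $h_1/4$. Each has radius $h_1/8$, offset $0$ and mass $1/(2(K-n))$.

The open balls are disjoint, and all atoms lie in $B$. Every site has $p_jr_j^2\ge\gamma/128$, while $8\kappa\le\gamma/200$. So Lemma A.5 applies.

The pool $\{x_1,-x_1\}$ belongs to all three classes. On a boundary site, the better model has utility $h_0/40$ at each atom, while both models average zero. These sites have total mass $1/2$, so $\mathrm{Subopt}=h_0/80$. ∎

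**Proof of Theorem 5.2.** We sum $E_h$ over three ranges. By (3), the scales $h<h_0$ contribute at most $4h_0$.

For $h>h_1$, (4) gives $\pi_h\le C_d\gamma h^{-d-2}$. Proposition A.4 then gives $E_h\le C_d\gamma h^{s-d-2}$. These terms sum to at most $C_dh_1^s$.

For $h_0\le h\le h_1$, Proposition A.4 and (4) give
$$E_h\le C_d\,\gamma^{s-1}h^{(d+1)(s_*-s)}\,\pi_h^{2-s}.$$
The factor $\gamma^{s-1}h^{(d+1)(s_*-s)}$ equals $h_0$ at $h=h_0$ and $h_1^s$ at $h=h_1$. If $s\ne s_*$, we use $\pi_h\le1$ and sum a geometric series to get $C_{d,s}\max(h_0,h_1^s)$. If $s=s_*$, the factor is constant over at most $C\log2K$ scales. Since $\sum_h\pi_h\le1$, the sum is then at most $C_dh_0(\log2K)^{s_*-1}$.

Theorem 5.1 gives the lower bound $h_0/80$, because $\{x_1,-x_1\}\in\mathcal H_s$. It remains to obtain a lower bound of order $h_1^s$. Place $K$ sites of equal mass in $B_{1/2}$ at mutual distance at least $h_1/2$. Give them radius $r=h_1/4$ and offset $r/3$, so that Lemma A.5 applies.

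Let $\chi$ be smooth, supported in the open unit ball, and equal to $x_1$ on $B_{1/2}$. For a small constant $c_d$, the two functions $\pm c_dr^s\sum_j\chi((x-z_j)/r)$ form a pool in $\mathcal H_s$. Its suboptimality is $c_dr^s/3$. ∎

**Proof of Theorem 5.3.** The density assumption gives $|B|\,\|\rho_h\|_\infty\le\Lambda$. With (4) and Proposition A.3, this yields $E_h\le C_d\min(\Lambda h^2,\gamma h^{-d})$. Sum the geometric series on each side of $h=(\gamma/\Lambda)^{1/(d+2)}$. The result is at most $C_d\Lambda^{d/(d+2)}\gamma^{2/(d+2)}$, and $\gamma^{2/(d+2)}=K^{-2/d}$. ∎

### A.2 Theoretical Results for the Best Cells

**Setup.** For a bounded set $V$, let $W(V)=\mathbb E\sup_{v\in V}\langle v,\xi\rangle$, where $\xi$ is uniform on the unit sphere. We use four standard facts.

- **(F1)** For compactly supported probability measures $P$ and $Q$, there are functions $\phi,\psi$, bounded on the supports, such that $w(x,\theta)=e^{\langle\theta,x\rangle-\phi(x)-\psi(\theta)}$ satisfies $\int w\,dP(x)=1$ for every $\theta$ and $\int w\,dQ(\theta)=1$ for every $x$ [12].
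- **(F2)** Let $0<\eta<1$. For any probability measure on $\mathbb R^{d+1}$, an independent sample of size $\lceil Cd/\eta^2\rceil$ has, with positive probability, empirical measure within $\eta$ of it on every halfspace [15, Chapter 8].
- **(F3)** If $V$ consists of $M$ points in the unit ball of $\mathbb R^n$, then $W(V)\le\sqrt{2\log M/n}$. If their mutual distances are at least $1/2$, then $W(V)\ge c\sqrt{\log M/n}$ by Sudakov's inequality [15, Chapter 7].
- **(F4)** Marginals of log-concave functions are log-concave (Prékopa's theorem).

#### A.2.1 The lower bound and the greedy partition

**Proposition A.6.** There is a distribution $P$ such that every cell map with at most $K$ labels loses at least $c\,\Phi(K,M,d)$ on some pool in $\mathcal A_M$.

*Proof.* Let $n=\min(d,\lceil\log2K\rceil)$, and let $P$ be uniform on the unit ball of $\mathbb R^n\subset\mathbb R^d$. Any $K$ balls of radius $t$ have total mass at most $Kt^n$. Thus $\bar X=\mathbb E[X\mid Z]$ satisfies
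$$\mathbb E\|X-\bar X\|^2\ge\int_0^{K^{-1/n}}2t(1-Kt^n)\,dt\ge\tfrac13K^{-2/n}\ge cK^{-2/d}.$$

Choose a set $V$ of $\min(M,2^{n+1})$ points in the unit ball of $\mathbb R^{n+1}$ at mutual distance at least $1/2$. For a uniformly random rotation $O$, take the pool $U_v(x)=\langle Ov,(x,1)\rangle$, $v\in V$. The average of $\max_vU_v(x)$ over $O$ is $W(V)\sqrt{1+\|x\|^2}$.

The Hessian of $\sqrt{1+\|x\|^2}$ is at least $2^{-3/2}I$ on the unit ball. By the equality case of (1), the average suboptimality is at least $2^{-5/2}W(V)\,\mathbb E\|X-\bar X\|^2$. Now apply (F3). ∎

**Proposition A.7.** Every $P$ has a partition into at most $K$ cells that loses at most $\min\{1,\sqrt{2\log M/\log2K}\}$ on every pool in $\mathcal A_M$.

*Proof.* Put $n=\lfloor\log K/\log M\rfloor$ and $\varepsilon=(n+1)^{-1/2}$. Start from the one-cell partition $Z_0$. If some pool loses more than $\varepsilon$ on $Z_j$, split every cell according to that pool's optimal model to obtain $Z_{j+1}$.

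Let $\bar X_j=\mathbb E[X\mid Z_j]$. The maximum $f$ of that pool is affine on the convex hull of each new cell, so
$$\varepsilon<\mathbb Ef(\bar X_{j+1})-\mathbb Ef(\bar X_j)\le\mathbb E\|\bar X_{j+1}-\bar X_j\|.$$
These martingale increments have total second moment at most $1$. The process therefore stops at some $j\le n$, with at most $M^n\le K$ cells. Finally, $n+1\ge\max\{1,\log2K/(2\log M)\}$. ∎

#### A.2.2 A multiplicative integration rule

Fix $R\ge d$ and a convex $1$-Lipschitz function $\psi$ on $\mathbb R^d$. Let $Q$ be uniform on $B_R$. Define
$$\Psi(\theta)=\psi(\theta)+(\|\theta\|-R)_+,\qquad T(\theta)=\{v:\Delta\Psi(\theta;v)\le d\}.$$
The function $\Delta\Psi(\theta;\cdot)$ is convex and even, vanishes at $0$, and grows at least linearly at infinity. So the Macbeath region $T(\theta)$ is a symmetric convex body, and it contains $B_{d/4}$. For $\theta\in B_R$, the penalty term gives $\theta+T(\theta)\subset B_{R+d}$.

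**Lemma A.8 (Macbeath regions).**

(a) If $\theta'\in\theta+\frac16T(\theta)$, then $\frac13T(\theta)\subset T(\theta')\subset3T(\theta)$.

(b) $\displaystyle\int_{B_{2R}}\frac{d\theta}{|T(\theta)|}\le(CR/d)^{d/2}$.

*Proof.* (a) First let $\theta'=\theta+a/2$ with $a\in T(\theta)$. Subtract a tangent so that $\Psi\ge0=\Psi(\theta)$. For $v\in T(\theta)$, convexity gives
$$\Delta\Psi(\theta';v/2)\le\Psi(\theta+a)+\tfrac12\Delta\Psi(\theta;v)\le\tfrac32d.$$
Hence $v/3\in T(\theta')$, which proves the first inclusion. Under the hypothesis of (a), it follows that $\theta\in\theta'+\frac12T(\theta')$. Exchanging the two points proves the second inclusion.

(b) Define
$$G(\theta)=-\log\int e^{-(\Psi(\theta+v)+\Psi(\theta-v))/2}\,dv.$$
This function is $2$-Lipschitz, and it is convex by (F4). Let $\|\cdot\|_T$ be the norm with unit ball $T(\theta)$. Convexity gives $\Delta\Psi(\theta;v)\ge d(\|v\|_T-1)$, so
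$$e^{\Psi(\theta)-G(\theta)}=\int e^{-\Delta\Psi(\theta;v)/2}dv\le e^{d/2}(2/d)^dd!\,|T(\theta)|\le4^d|T(\theta)|.\tag{6}$$

Next, every affine $\ell\le G$ satisfies
$$I:=\int_{B_{2R}}e^{\ell-\Psi}\le2^d.\tag{7}$$
To prove this, we use the averaging argument of [14]. The function $g=e^{(\ell-\Psi)/2}$ is log-concave, and $\int g(\theta+v)g(\theta-v)\,dv=e^{\ell(\theta)-G(\theta)}\le1$. Substituting $a=\theta+v$ and $b=\theta-v$ gives
$$I^2\le\iint_{B_{2R}^2}g(a)g(b)\,g\big(\tfrac{a+b}2\big)^2\,da\,db\le2^dI.$$

Finally, we approximate $G$ by tangents, as in [7]. Choose subgradients $G'(\theta)$, and map $\theta\in B_{2R}$ to $\theta/(2R)+G'(\theta)/2\in B_2$. For $\sigma=\sqrt{d/R}\le1$, the image has a $\sigma$-net consisting of the images of at most $(5/\sigma)^d$ points $\theta_j$. Let $\ell_j$ be the corresponding tangents. If the images of $\theta$ and $\theta_j$ are within $\sigma$, the inequality $\langle a,b\rangle\le\|a+b\|^2/4$ gives
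$$G(\theta)-\ell_j(\theta)\le\langle G'(\theta)-G'(\theta_j),\theta-\theta_j\rangle\le R\sigma^2=d.$$
By (6), $|T(\theta)|^{-1}\le(4e)^d\sum_je^{\ell_j(\theta)-\Psi(\theta)}$ on $B_{2R}$. Integrate and use (7). ∎

**Lemma A.9 (Integration rule).** There is a universal $C_1\ge1$ and a probability measure $\hat Q$ with at most $(C_1R/d)^{d/2}$ atoms such that
$$\tfrac12\int F\,dQ\le\int F\,d\hat Q\le\tfrac32\int F\,dQ$$
for every $F(\theta)=e^{\langle z,\theta\rangle-b\psi(\theta)}$ with $\|z\|\le2$ and $b\in\{1,2\}$.

*Proof.* *Step 1: a partition of $B_R$.* Choose a maximal family of points $\theta_j\in B_R$ such that the sets $\theta_j+\frac1{120}T_j$ are disjoint, where $T_j=T(\theta_j)$. By Lemma A.8(a), the integral of $1/|T|$ over each set is at least $360^{-d}$. By Lemma A.8(b), there are at most $(CR/d)^{d/2}$ such points.

For any $\theta\in B_R$, the set $\theta+\frac1{120}T(\theta)$ meets one of these sets at a point $y$. Then $T(\theta)\subset3T(y)\subset9T_j$, so $\theta\in\theta_j+\frac1{12}T_j$. We can therefore partition $B_R$ into measurable sets $A_j\subset\theta_j+\frac1{12}T_j$.

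*Step 2: local suprema.* On $\theta_j+T_j$, the function $\psi$ exceeds a tangent at $\theta_j$ by at most $d$. So on this set $e^{-2d}\tilde F\le F\le\tilde F$, where $\tilde F$ is the exponential of an affine function and hence convex. Averaging $\tilde F$ over $\theta+\frac1{12}T_j$ for $\theta\in A_j$ gives
$$\sup_{A_j}F\le\frac{(12e^2)^d}{|T_j|}\int_{\theta_j+T_j/6}F.$$
If $y\in\theta_j+\frac16T_j$, then $|T_j|\ge3^{-d}|T(y)|$ and $A_j\subset y+T(y)$. The $A_j$ are disjoint, so the sum of $|A_j|/|T_j|$ over all such $j$ is at most $3^d$. Hence
$$\sum_j|A_j|\sup_{A_j}F\le(36e^2)^d\int_{B_{R+d}}F\le(72e^6)^d\int_{B_R}F.\tag{8}$$
The last step rescales by $1+d/R\le2$ and uses that $\log F$ is $4$-Lipschitz.

*Step 3: sampling.* Each set $\{F>\tau\}$ is the preimage of a halfspace under $\theta\mapsto(\theta,\psi(\theta))$. For each $A_j$ of positive volume, apply (F2) to the image of its uniform distribution, with $\eta=\frac12(72e^6)^{-d}$. This gives at most $C^d$ points of $A_j$. Integrating over $\tau$ shows that their average of every $F$ is within $\eta\sup_{A_j}F$ of its average over $A_j$. Give these points total mass $Q(A_j)$, divided equally. By (8), the total error is at most $\frac12\int F\,dQ$. ∎

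#### A.2.3 The softmax gate

**Proposition A.10.** For every $P$ on $B$ and every $R\ge d$, the gate (2) has at most $(C_1R/d)^{d/2}$ labels and satisfies
$$J_f(Z)\le\frac{3d}{R}\,W(g(B))$$
for every convex Lipschitz $f$ and every measurable choice $g(x)$ of its subgradients.

*Proof.* Take $w$ from (F1). The function $\psi(\theta)=\log\int e^{\langle\theta,x\rangle-\phi(x)}dP(x)$ is smooth, convex and $1$-Lipschitz. Let $P_\theta=w(\cdot,\theta)P$. This is a probability measure with mean $\bar x_\theta=\nabla\psi(\theta)$.

Put $H(\theta)=\int g\,dP_\theta$. Differentiating under the integral gives
$$\operatorname{div}H(\theta)=\int\langle g(x),x-\bar x_\theta\rangle\,dP_\theta(x)=\frac12\iint\langle g(x)-g(y),x-y\rangle\,w(x,\theta)w(y,\theta)\,dP(x)\,dP(y).\tag{9}$$
Since $H$ takes values in the closed convex hull of $g(B)$, the divergence theorem gives
$$\int\operatorname{div}H\,dQ=\frac dR\,\mathbb E\langle H(R\xi),\xi\rangle\le\frac dR\,W(g(B)).$$

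Let $\hat Q=\sum_kq_k\delta_{\theta_k}$ be the measure of Lemma A.9. Subgradients are monotone, so the last integrand in (9) is nonnegative. We may therefore apply the lemma with $b=2$ and $z=x+y$ to each pair $(x,y)$. This gives
$$\sum_kq_k\operatorname{div}H(\theta_k)\le\frac{3d}{2R}\,W(g(B)).\tag{10}$$
With $b=1$ and $z=x$, the lemma shows that the denominator in (2) is at least $1/2$. Hence $\Pr(Z=k\mid X=x)\le2q_kw(x,\theta_k)$.

Let $\ell_k$ be a tangent of $f$ at $\bar x_{\theta_k}$. Since $\ell_k\le f$ and $\ell_k$ is affine,
$$J_f(Z)\le\mathbb E(f-\ell_Z)(X)\le2\sum_kq_k\int(f-\ell_k)\,dP_{\theta_k}=2\sum_kq_k\int\big(f-f(\bar x_{\theta_k})\big)\,dP_{\theta_k}.$$
By the subgradient inequality and (9), the last integral is at most $\operatorname{div}H(\theta_k)$. Now apply (10). ∎

**Proof of Theorem 5.4.** (a) Proposition A.6 is the lower bound. For the upper bound, first suppose $K\ge C_1^{d/2}$. Apply Proposition A.10 with $R=dK^{2/d}/C_1$, taking $g(x)$ to be the slope of an optimal model. By (F3), the loss is at most
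$$3C_1K^{-2/d}\min\{1,\sqrt{2\log M/d}\}\le C\Phi.$$
If $K<C_1^{d/2}$, then $K^{-2/d}>1/C_1$, and Proposition A.7 gives a loss of at most $C\Phi$.

(b) When $K\ge C_1^{d/2}$, the same gate has $J_f\le3C_1K^{-2/d}$ for every convex $1$-Lipschitz $f$. For smaller $K$, the one-label gate satisfies this bound because $J_f\le1$.

Now use at most $K$ labels at both stages. Let $L$ be the centroid of the local cell of $X$. The server's label $Z$ depends only on $L$ and fresh randomness, so $\mathbb E[X\mid Z]=\mathbb E[L\mid Z]$. Therefore
$$J_f(Z)=\big[\mathbb Ef(X)-\mathbb Ef(L)\big]+\big[\mathbb Ef(L)-\mathbb Ef(\mathbb E[L\mid Z])\big].$$
The first term is the weighted average of the clients' Jensen gaps. The second is the server's Jensen gap. So federation at most doubles each bound, and (1) gives the claims for $\mathcal A_M$ and $\mathcal C$.

For $U\in\mathcal H_s$, convolve each utility with a smooth even probability kernel rescaled to radius $h=K^{-1/d}$. Each utility changes by at most $h^s$, so Subopt changes by at most $2h^s$. The smoothed pool is $C_dh^{s-2}$ times a pool in $\mathcal H_2$. The total loss is therefore at most $2h^s+C_dh^{s-2}K^{-2/d}\le C_dK^{-s/d}$. ∎
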